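# ON THE LIMITING $L_1$ ERROR OF THE $L_2$-CROSS-VALIDATED KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the $L_1$ error $J_n$ of the univariate kernel estimate tuned by $L_2$ cross-validation, when the kernel is a bounded symmetric unimodal density. For every density $f$, we find the almost sure values of $\liminf J_n$ and $\limsup J_n$. The error tends to its largest possible value, 2, whenever $f(x)\ge cx^{-a}$ just to the right of the origin for some $c>0$ and $a>8/13$. No monotonicity is needed, and for kernels with finite variance the exponent $8/13$ cannot be lowered. If $f$ is monotone on $[0,\infty)$ and $\sqrt x f(x)\to\ell$ as $x\downarrow0$, then $J_n$ converges almost surely to an explicit limit. This limit is 0 for $\ell=0$, is 2 for $\ell=\infty$, and lies strictly in between otherwise.

*AMS Subject Classifications*: 62G07, 62G20.

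*Keywords*: density estimation, non-consistency, cross-validation, infinite peaks, concentration function, kernel estimate.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with density $f$ on the real line. Throughout, the kernel $K$ is a bounded symmetric unimodal density, taken upper semicontinuous, and $K_h(x)=K(x/h)/h$. Consider the estimates
$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
The $L_2$ cross-validated smoothing factor $H_n$ (Rudemo, 1982; Bowman, 1984) is any measurable minimizer over $h>0$ of
$$C_n(h)=\int f_{nh}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$
We are interested in the error $J_n=\int|f_{nH_n}-f|$, which lies in $[0,2]$. Earlier work on $H_n$ covers three situations.

(A) Bounded densities. For suitable kernels, $H_n$ is asymptotically optimal in the $L_2$ sense (Hall, 1983; Stone, 1984; Nolan and Pollard, 1987). Van Es (1992) describes its fluctuations in the presence of jumps and kinks, and Dalelane (2005) gives an oracle inequality for cross-validation over a large family of kernels.

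(B) Tied observations. Here the criterion can be driven to $-\infty$ as $h\downarrow0$. See Silverman (1986) and, for a remedy, Żychaluk and Patil (2008).

(C) Infinite peaks. Devroye (1989) proved that $\liminf EJ_n\ge1$ if $f$ is monotone on $[0,\infty)$ and $x^{3/4}f(x)\to\infty$ as $x\downarrow0$. He left open what happens for other densities with $\int f^2=\infty$.

In this note we replace the inequality in (C) by an identity that holds for all $f$, and then determine how large a peak forces the error to 2. Two objects are needed.

The first is a deterministic smoothing factor. Put $R=\int K^2$, $L=2K-K*K$ and $D=X_1-X_2$. For real $\nu>1$, define
$$m(h)=EL_h(D),\qquad M_\nu(h)=\frac{R}{\nu h}-m(h).$$
If $\int f^2<\infty$, then $M_\nu(h)+\int f^2=R/(\nu h)+\int(K_h*f-f)^2$, the familiar sum of variance and squared bias. But $M_\nu$ is finite for every $f$. The function $hm(h)=EL(D/h)$ is continuous, and it tends to $0$ as $h\downarrow0$ and to $L(0+)\ge R$ as $h\to\infty$. So $M_\nu$ attains a negative minimum. Let $h_\nu$ be the smallest minimizer, and set
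$$\lambda_-=\liminf_{\nu\to\infty}\nu h_\nu,\qquad \lambda_+=\limsup_{\nu\to\infty}\nu h_\nu .$$

The second is a limiting error function. Let $N(s)$ be the sum of $K(y)$ over the points $y$ of a Poisson process of intensity $s$ on the line. Define
$$\omega(s)=E\Big|\frac{N(s)}s-1\Big|,\qquad \Psi(\lambda)=\int f(x)\,\omega(\lambda f(x))\,dx,$$
with $\Psi(0)=2$ and $\Psi(\infty)=0$. We will see that $\Psi$ is continuous and nonincreasing on $[0,\infty]$, and that $0<\Psi<2$ on $(0,\infty)$.

**Theorem 1.** *For every density $f$, almost surely,*
$$\liminf_{n\to\infty}J_n=\liminf_{n\to\infty}EJ_n=\Psi(\lambda_+),\qquad \limsup_{n\to\infty}J_n=\limsup_{n\to\infty}EJ_n=\Psi(\lambda_-).$$

For peaks of arbitrary shape we use the concentration function $Q(x)=\sup_yP(y\le X_1\le y+x)$.

**Theorem 2.** (i) *If $Q(x)/(x\log(1/x))^{5/13}\to\infty$ as $x\downarrow0$, then $J_n\to2$ almost surely. In particular, this holds if $\liminf_{x\downarrow0}x^af(x_0+x)>0$ for some $x_0$ and some $a>8/13$.*

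(ii) *If $\int x^2K<\infty$ and $a<8/13$, there is a symmetric unimodal density $f$ such that $|x|^af(x)\to\infty$ as $x\to0$, and yet $\liminf J_n=0$ almost surely.*

For monotone densities, the critical exponent drops to $1/2$.

**Theorem 3.** *Let $f$ be a monotone density on $[0,\infty)$, with distribution function $F$.*

(i) *If $\sqrt xf(x)\to\ell\in[0,\infty]$ as $x\downarrow0$, then $nH_n\to R/\ell^2$ and $J_n\to\Psi(R/\ell^2)$ almost surely.*

(ii) *If $F(x)/\sqrt x\to\infty$ as $x\downarrow 0$, then $J_n\to2$ almost surely. When $\int|x|^{1/2}K<\infty$, this condition is also necessary, even for $EJ_n\to2$.*

(iii) *When $\int|x|^{1/2}K<\infty$, there are positive constants $c,C$, depending only on $K$, such that almost surely $c\le\sqrt n\,F(H_n)\le C$ for all large $n$.*

Each of Theorems 2(i) and 3(i) contains the result in (C). They also raise its bound from 1 to 2 and make the convergence almost sure. We do not decide the boundary case $a=8/13$ of Theorem 2.

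Theorem 3(iii) says that the selected window holds about $\sqrt n$ observations at the peak, whatever the monotone density. At the critical exponent, the failure is partial. For example, take $f(x)=1/(2\sqrt x)$ on $(0,1]$ and $K$ uniform on $[-\frac12,\frac12]$. Then $\omega(s)=2e^{-s}s^{\lfloor s\rfloor}/\lfloor s\rfloor!$, and almost surely
$$nH_n\to4,\qquad J_n\to\int_0^1\omega(2/u)\,du\approx0.38 .$$
A monotone density with $f(x)\sim(x\log(1/x))^{-1/2}$ has $\int f^2=\infty$, but $J_n\to0$.

All of this rests on a bound for $H_n$ that is uniform over all densities.

**Theorem 4.** *Let $\varepsilon_n=n^{-1/25}$. There is an $n_0$, depending only on $K$, such that for every $f$ and every $n\ge n_0$,*
$$P\big((1-\varepsilon_n)\,h_{n(1+\varepsilon_n)}\le H_n\le(1+\varepsilon_n)\,h_{n(1-\varepsilon_n)}\big)\ge1-n^{-2}.$$

The representation of $C_n$ through $L$ and the use of Khinchine's theorem come from Devroye (1989). Splitting the random part of $C_n$ into a linear and a degenerate term follows Hall (1983) and Stone (1984). The difficulty here is that the squared bias may be infinite, so these terms must be controlled by the excess $M_\nu(h)-M_\nu(h_\nu)$ alone. Section 2 has two general lemmas, and Section 3 provides this control. The theorems are proved in Sections 4–6.

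## 2. Two preliminary lemmas

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$, and $C_p$ may also depend on $p$. By Khinchine's theorem, $K$ is the density of $ZU$, where $U$ is uniform on $[-1,1]$ and $Z>0$ is independent of $U$. As $K$ is bounded, $E(1/Z)<\infty$. By Wintner's theorem, $K*K$ is symmetric and unimodal. (For both, see Dharmadhikari and Joag-Dev, 1988.)

The first lemma interpolates between the consistent case $nh\to\infty$ (Devroye, 1983) and the case $nh\to0$.

**Lemma 1.** *The function $\Psi$ has the properties stated in Section 1. If $\delta_n\to0$, then almost surely*
$$\sup_{0<h\le\delta_n}\Big|\int|f_{nh}-f|-\Psi(nh)\Big|\to0.$$

**Proof.** Realize $N(s)$, $s\ge0$, as a process with stationary independent nonnegative increments. It has mean $s$ and variance $Rs$, and $N(s)/s$ is a reversed martingale. Hence $\omega$ is continuous, nonincreasing and positive, and $\omega(s)\le\sqrt{R/s}$. Also $\omega(s)=2-2E\min(N(s)/s,1)$, where
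$$0<E\min(N(s)/s,1)\le\int\min(K,s)\to0\quad\text{as }s\downarrow0.$$
The properties of $\Psi$ follow by dominated convergence.

Next let $h\to0$ be nonrandom, with $\lambda_n=nh\to\lambda\in[0,\infty]$. For $\tau>0$ we have $Ee^{-\tau f_{nh}(x)}=(1-I_n/n)^n$, where
$$I_n=\int\lambda_n\big(1-e^{-\tau K(y)/\lambda_n}\big)f(x-hy)\,dy .$$
Replacing $f(x-hy)$ by $f(x)$ changes $I_n$ by at most $\tau E|f(x-hZU)-f(x)|$, which tends to 0 at every Lebesgue point $x$. Thus $f_{nh}(x)$ tends in distribution to $N(\lambda f(x))/\lambda$ for almost all $x$. This limit is read as $0$ if $\lambda=0$ and as $f(x)$ if $\lambda=\infty$. It follows that
$$E\int|f_{nh}-f|=2-2\int E\min(f_{nh},f)\to\Psi(\lambda).$$
By compactness of $[0,\infty]$, we obtain $\sup_{h\le\delta_n}|E\int|f_{nh}-f|-\Psi(nh)|\to0$.

Changing one observation changes $\int|f_{nh}-f|$ by at most $2/n$. The error therefore deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$ (McDiarmid, 1989; Devroye, 1991). Moreover, $\int|K_h-K_{h'}|\le2(1-h/h')$ for $h\le h'$. A geometric grid of $O(n\log n)$ points and the Borel–Cantelli lemma now settle the range $n^{-2}\le h\le\delta_n$.

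For $h\le n^{-2}$, the set $B=\bigcup_i[X_i-Th,X_i+Th]$ has measure at most $2T/n$, and
$$\int\min(f_{nh},f)\le\int_Bf+\int_{|y|>T}K.$$
Let $n\to\infty$ and then $T\to\infty$. The error tends to 2 uniformly on this range, and so does $\Psi(nh)$. □

For a bounded even function $\psi$, write
$$U_n(\psi)=\frac1{n(n-1)}\sum_{i\ne j}\psi(X_i-X_j),\qquad \sigma^2(\psi)=E\big[(\psi*f)^2(X_1)\big],\qquad |\psi|_*=\sup_yE|\psi(y-X_1)|.$$
Note that $\sigma^2(\psi)\le|\psi|_*\,E|\psi(D)|$. The second lemma is a standard type of moment bound.

**Lemma 2.** *For $p\ge2$,*
$$\|U_n(\psi)-E\psi(D)\|_p\le C_p\Big(\frac{\sigma(\psi)}{\sqrt n}+\frac{(\|\psi\|_\infty|\psi|_*)^{1/2}}{n}+\frac{\|\psi\|_\infty}{n^{3/2}}\Big).$$

**Proof.** Put $\tau^2=\|\psi\|_\infty|\psi|_*$ and $\psi_1=\psi*f$. Then $E\psi^2(y-X_1)\le\tau^2$ for all $y$, and $|\psi_1|\le\tau$. Hoeffding's decomposition reads
$$U_n(\psi)-E\psi(D)=\frac2n\sum_i\big(\psi_1(X_i)-E\psi(D)\big)+\frac2{n(n-1)}\sum_jY_j,$$
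where
$$Y_j=\sum_{i<j}\big(\psi(X_i-X_j)-\psi_1(X_i)-\psi_1(X_j)+E\psi(D)\big).$$
By Bernstein's inequality, a sum of $k$ independent centered variables, bounded by $b$ and with variances at most $s^2$, has $L_p$ norm at most $C_p(s\sqrt k+b)$. This bounds the first term by $C_p(\sigma(\psi)/\sqrt n+\tau/n)$. Applied conditionally on $X_j$, it gives $\|Y_j\|_p\le C_p(\tau\sqrt n+\|\psi\|_\infty)$. The $Y_j$ are martingale differences, so the inequalities of Burkholder (1973) and Minkowski give $\|\sum Y_j\|_p\le C_p(\sum\|Y_j\|_p^2)^{1/2}$. □

## 3. The deterministic criterion

Let $q(x)=P(|D|\le x)$, let $\varphi$ be the characteristic function of $f$, and let $S$ be the standard normal density. Put $A=2K+K*K$, so that $|L|\le A$. For $t,x>0$ and any interval $I$,
$$Q(tx)\le(1+t)Q(x),\qquad P(D\in I)\le3(1+|I|/x)\,q(x).\tag{1}$$
For the second inequality, cut the line into cells of length $x$ with probabilities $p_j$. When $|I|\le x$, the Cauchy–Schwarz inequality gives $P(D\in I)\le3\sum p_j^2\le3q(x)$. Longer intervals are covered by intervals of length $x$. Summing over cells also shows that for $B=A$ or $B=S$,
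$$\sup_yEB\Big(\frac{y-X_1}x\Big)\le CQ(x),\qquad \sup_yEB\Big(\frac{y-D}x\Big)\le Cq(x).\tag{2}$$

The Fourier transform of $L$ is $1-\Lambda^2$, where $\Lambda=1-\hat K$. The function $\Lambda$ need not be monotone on $(0,\infty)$, but an average over smaller smoothing factors makes up for this.

**Lemma 3.** *Let $V$ be uniform on $[0,1/10]$. For $s\ge t>0$,*
$$\Lambda^2(s)-E\Lambda^2(Vt)\ge c\min(t^4,1/t).$$

**Proof.** Put $b(x)=1-(\sin x)/x$, so that $\Lambda(t)=Eb(tZ)$. We have $\min(x^2/8,1/2)\le b(x)\le x^2/6$. Let $\|\cdot\|$ be the $L_2$ norm with respect to $V$. We claim that
$$b(y)-\|b(Vx)\|\ge c\min(x^2,1/x)\quad\text{for }y\ge x>0.\tag{3}$$
If $x\le10$, then $\|b(Vx)\|\le x^2/600\le\frac12\min(x^2/8,1/2)$, and (3) follows. If $x>10$, we use the fact that $\int_0^v(\sin u)/u\,du\ge0.94$ for $v\ge1$:
$$1-\|b(Vx)\|^2=\frac{10}x\int_0^{x/10}\Big(\frac{2\sin u}u-\frac{\sin^2u}{u^2}\Big)du\ge\frac{10}x\Big(1.88-\frac\pi2\Big)\ge\frac3x .$$
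Since $b^2(y)\ge1-2/x$, we get $b^2(y)-\|b(Vx)\|^2\ge1/x$, and (3) holds again.

By Minkowski's inequality and (3),
$$\Lambda(s)-\|\Lambda(Vt)\|\ge c\min(t^2,1/t)\,E\min(Z^2,1/Z).$$
Multiply this by $\Lambda(s)+\|\Lambda(Vt)\|\ge\Lambda(s)\ge c\min(t^2,1)$. □

For the rest of this section, $n$ exceeds a constant depending only on $K$, $\nu\in[n/2,2n]$, and $\eta=(\log n)/n$. Both $H_n$ and $h_\nu$ are scale equivariant, so we **rescale $f$ to make $h_\nu=1$**. Optimality of $h_\nu$ then gives
$$m(h)\le m(1)+\frac{2R}{nh}\quad(h>0),\qquad 0<m(1)\le\|L\|_\infty.\tag{4}$$

**Lemma 4.** *If $\delta\le n^{-2}$, then $q(\delta)\le C/n$.*

**Proof.** Lemma 5 of Devroye (1989) states that $\int_0^uL\ge\int_0^uK$ for all $u>0$. The function $w^{-1/2}$ on $(0,1]$ is a positive mixture of indicators of intervals $(0,u]$. Therefore
$$\int_0^1L(xw)w^{-1/2}dw\ge\int_0^1K(xw)w^{-1/2}dw\ge cI_{|x|\le1}.$$
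By (4) and the boundedness of $L$, we have $EL(D/h)\le C(\min(1,h)+1/n)$. Hence
$$cq(\delta)\le\int_0^1EL(Dw/\delta)\,w^{-1/2}dw\le C(\sqrt\delta+1/n).\qquad\square$$

For $h>0$, define
$$r=r(h)=\min(h,1),\qquad \psi_h=r(L_h-L),\qquad \rho(h)=r\big(M_\nu(h)-M_\nu(1)\big)+\frac1n .$$
Thus $\rho(h)\ge1/n$. Put $\kappa=Q(1)$.

**Lemma 5.** (a) *We have $Q(\eta^{3/10})\le C\eta^{1/2}$ and $\kappa\le C\eta^{1/5}$.*

(b) *For all $h>0$, $\ |\psi_h|_*\le C\kappa$ and $\sigma^2(\psi_h)\le C\kappa\,\rho(h)\log^2n$.*

**Proof.** Fix $h$ and put $\delta=r/n^2$. For $v>0$, let $w_v=L_v-L_v*S_\delta$. The total variation of $L_v$ is at most $C/v$. By (1),
$$E|L_v(D)-L_v(D-y)|\le\frac Cv\Big(1+\frac{|y|}\delta\Big)q(\delta).$$
Integrating against $S_\delta(y)$ and using Lemma 4, we obtain
$$E|w_v(D)|\le\frac C{nv}.\tag{5}$$
By (2) and Lemma 4, we also have $E(L_v*S_\delta)(D)\le Cq(\delta)/\delta\le C/(n\delta)$. Together with (4) and (5), this yields
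$$E(L_v*S_\delta)(D)\le m(1)+\frac C{n\max(v,\delta)}\quad\text{for all }v>0.\tag{6}$$

For $u\in\{h,1\}$, define
$$\alpha_u=(E_VL_{Vr}-L_u)*S_\delta ,$$
where $E_V$ averages over the variable $V$ of Lemma 3. The Fourier transform of $\alpha_u$ is
$$e^{-\delta^2t^2/2}\big(\Lambda^2(ut)-E\Lambda^2(Vrt)\big).$$
Since $u\ge r$, Lemma 3 shows that this is nonnegative. So $\alpha_u$ is positive definite. Observe that $E(1/\max(Vr,\delta))\le C(\log n)/r$ and that $m(1)-m(u)\le C\rho(h)/r$. From (5) and (6), we conclude that
$$E\alpha_u(D)\le\frac{C\rho(h)\log n}r.\tag{7}$$

To prove (a), take $h=1$, so that $r=1$ and $\rho(h)=1/n$. Fourier inversion, (7) and Lemma 3 give
$$\int_{|t|\le n^2}|\varphi(t)|^2\min(t^4,1/|t|)\,dt\le C\eta .$$
The inequality of Esseen (1966) states that $Q(1/T)\le(C/T)\int_{-T}^T|\varphi|$ for all $T>0$. Take $T=\eta^{-3/10}$. Use $|\varphi|\le1$ for $|t|\le\eta^{1/5}$ and the Cauchy–Schwarz inequality elsewhere. This gives
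$$\int_{-T}^T|\varphi|\le2\eta^{1/5}+C\eta^{1/2}\big(\eta^{-3/5}+T^2\big)^{1/2}\le C\eta^{1/5}.$$
The first bound in (a) follows, and the second follows from the first by (1).

We turn to (b). By (2), $|L_v|_*\le CQ(v)/v$ and $|L_v*S_\delta|_*\le C\min(Q(v)/v,Q(\delta)/\delta)$. By (1), $Q(u)/u\le2\kappa/r$. Hence
$$|\psi_h|_*\le C\kappa,\qquad |w_u|_*\le\frac{C\kappa}r,\qquad |\alpha_u|_*\le\frac{C\kappa\log n}r .$$
On $L_2(f(x)dx)$, consider the operator $(\mathcal T\xi)(x)=E[\alpha_u(x-X_1)\xi(X_1)]$. It is self-adjoint and nonnegative, and its norm is at most $|\alpha_u|_*$ by Schur's test. Thus $\mathcal T^2\le|\alpha_u|_*\mathcal T$. Applying this to the constant function 1 and using (7), we get
$$\sigma^2(\alpha_u)\le|\alpha_u|_*\,E\alpha_u(D)\le\frac{C\kappa\rho(h)\log^2n}{r^2}.$$
By (5), $\sigma^2(w_u)\le C\kappa/(nr^2)\le C\kappa\rho(h)/r^2$. Finally, $\sigma$ is a seminorm and $\psi_h=r(\alpha_1-\alpha_h+w_h-w_1)$. □

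## 4. Proofs of Theorems 4 and 1

**Proof of Theorem 4.** Keep the conventions of Section 3. We first show that, for $n\ge n_0$ and with probability at least $1-n^{-3}$,
$$r\,\big|C_n(h)-C_n(1)-M_n(h)+M_n(1)\big|\le n^{-1/12}\rho(h)\quad\text{for all }h>0.\tag{8}$$
Expanding the square gives
$$C_n(h)=\frac R{nh}-U_n(L_h)-\frac1nU_n\big((K*K)_h\big).$$
Both $r(K*K)_h$ and $r\,K*K$ lie between 0 and $B_0(x)=\min(R,1/|x|)$. So the left side of (8) is at most
$$|U_n(\psi_h)-E\psi_h(D)|+U_n(B_0)/n .\tag{9}$$
Taking $t=\eta^{-1/10}$ and using (1) and Lemma 5(a), we find $EB_0(D)\le RQ(2t)+1/t\le C\eta^{1/10}$.

Put $s(h)=\min(1,1/h)$, so that $\psi_h(x)=s(h)L(x/h)-r(h)L(x)$. The function $EA(D/h)+r(h)-s(h)$ is bounded and continuous, and each of its three terms is nondecreasing. Choose $0=t_0<t_1<\cdots<t_{k_n}$, with $k_n\le Cn^2$, so that it varies by at most $n^{-2}$ on each $(t_{k-1},t_k]$ and on $(t_{k_n},\infty)$. With the convention $A(x/0)=0$, put
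$$B_k(x)=s(t_k)\big(A(x/t_k)-A(x/t_{k-1})\big),\qquad 1\le k\le k_n.$$
Then
$$|\psi_h-\psi_{t_k}|\le B_k+Cn^{-2}\quad\text{for }h\in(t_{k-1},t_k],\tag{10}$$
and (10) also holds with $k=k_n$ for $h>t_{k_n}$. We have $0\le B_k\le C$ and $EB_k(D)\le n^{-2}$. By (1) and (2), $|B_k|_*\le Cs(t_k)Q(t_k)\le C\kappa$. Since
$$\rho(h)=\frac R\nu\big(s(h)-r(h)\big)-E\psi_h(D)+\frac1n,$$
we also have $|\rho(h)-\rho(t_k)|\le Cn^{-2}$ for these $h$. Hence $\rho(t_k)\le C\rho(h)$.

Lemmas 2 and 5 give, for $1\le k\le k_n$,
$$\begin{aligned}
\|U_n(\psi_{t_k})-E\psi_{t_k}(D)\|_p&\le C_p\,\eta^{1/10}\rho(t_k)\log n,\\
\|U_n(B_k)-EB_k(D)\|_p&\le C_p\,\eta^{1/10}/n,\\
\|U_n(B_0)-EB_0(D)\|_p&\le C_p/\sqrt n .
\end{aligned}$$
Apply Markov's inequality with $p=1000$ and a union bound. With probability at least $1-n^{-3}$, these three deviations are at most $n^{-1/11}\rho(t_k)$, $n^{-1/11}/n$ and $n^{-1/11}$ respectively, for all $k$. On this event, (10) shows that (9) is at most $Cn^{-1/11}\rho(h)$ for all $h$. This proves (8).

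Now put $h=H_n$. We have $C_n(h)\le C_n(1)$ and
$$r\big(M_n(h)-M_n(1)\big)=\rho(h)-\frac1n+\frac Rn\Big(1-\frac n\nu\Big)\big(s(h)-r(h)\big).$$
Since $\rho(h)\ge1/n$, inequality (8) implies
$$R\,(1-n/\nu)\big(s(H_n)-r(H_n)\big)\le n^{-1/12}.$$
For $\nu=n(1+\varepsilon_n)$ and $H_n<1$, this gives $1-H_n\le Cn^{-1/12}/\varepsilon_n$. For $\nu=n(1-\varepsilon_n)$ and $H_n>1$, it gives $1-1/H_n\le Cn^{-1/12}/\varepsilon_n$. As $n^{-1/12}=o(\varepsilon_n^2)$, undoing the rescaling in each case yields the two bounds of the theorem. □

**Proof of Theorem 1.** For $\nu<\nu'$, add the inequalities $M_\nu(h_\nu)\le M_\nu(h_{\nu'})$ and $M_{\nu'}(h_{\nu'})\le M_{\nu'}(h_\nu)$. This shows that $h_\nu$ is nonincreasing in $\nu$. In the original scale, Lemma 5(a) says that
$$Q(h_\nu\eta^{3/10})\le C\eta^{1/2},\qquad Q(h_\nu)\le C\eta^{1/5},\qquad\text{where }n=\lceil\nu\rceil.\tag{11}$$
Since $Q$ is positive and nondecreasing, $h_\nu\to0$.

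Define the nonrandom numbers
$$u_n=\Psi\big(n(1+\varepsilon_n)h_{n(1-\varepsilon_n)}\big),\qquad v_n=\Psi\big(n(1-\varepsilon_n)h_{n(1+\varepsilon_n)}\big).$$
By Theorem 4, the Borel–Cantelli lemma and Lemma 1, almost surely
$$u_n-o(1)\le J_n\le v_n+o(1).$$
By bounded convergence, the same holds for $EJ_n$.

In each of the sequences $n(1\pm\varepsilon_n)$, the ratio of consecutive terms tends to 1. As $h_\nu$ is monotone, $\nu h_\nu$ has lower limit $\lambda_-$ and upper limit $\lambda_+$ along either sequence. So both $u_n$ and $v_n$ have lower limit $\Psi(\lambda_+)$ and upper limit $\Psi(\lambda_-)$. □

## 5. Peaks of arbitrary shape

**Proof of Theorem 2(i).** By Theorem 1, it suffices to show that $\lambda_+=0$. Suppose that $\nu h_\nu\ge\lambda>0$ along a sequence $\nu\to\infty$. Put $n=\lceil\nu\rceil$ and $x=\lambda\eta^{3/10}/n$. Then $x\le h_\nu\eta^{3/10}$, so $Q(x)\le C\eta^{1/2}$ by (11). But $x\log(1/x)$ is of exact order $\eta^{13/10}$. Thus $Q(x)/(x\log(1/x))^{5/13}$ stays bounded along the sequence, contrary to the hypothesis.

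In the special case, $Q(x)$ exceeds a positive multiple of $x^{1-a}$ for small $x$, and $1-a<5/13$. □

**Proof of Theorem 2(ii).** We hide the peak, at infinitely many scales, under a smooth bump. In this proof, constants may also depend on the parameters of the construction.

Choose $\alpha$ with $\max(a,1/2)<\alpha<8/13$, and put $\theta=1-\alpha$. Then $2\theta/\alpha>5/4$. Choose $\epsilon>0$ so small that $\beta=(1-\epsilon)/\alpha$ satisfies $\beta>1$ and $2\beta\theta>5/4$. Take an integer $d>\max(\beta,\beta\theta/\epsilon)$, and put $j_k=d^k$ for $k\ge1$. For $j\ge1$, define
$$\pi_j=\begin{cases}2^{-\epsilon j}&\text{if }j=j_k\text{ for some }k,\\ 0&\text{if }j_k<j\le\beta j_k\text{ for some }k,\\ 2^{-\theta j}&\text{otherwise.}\end{cases}$$
Let $f$ be the density proportional to $\sum_j\pi_jS_{2^{-j}}$. It is symmetric and unimodal. For every $j$ there is an $i\le j$ with $\pi_i2^i\ge2^{\alpha j}$: take $i=j_k$ if $j_k\le j\le\beta j_k$, and $i=j$ otherwise. Hence $f(x)\ge c|x|^{-\alpha}$ for $0<|x|\le1/2$, and $|x|^af(x)\to\infty$.

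Fix $k$ and put $w=2^{-j_k}$. Write $f=f_1+f_2$, where $f_1$ collects the terms with $j\le j_k$. Then
$$\|f_1^{(4)}\|_\infty\le Cw^{-5},\qquad \int f_2\le Cw^{\beta\theta}.$$
Since $K$ is symmetric with finite variance, $\|\xi-K_h*\xi\|_\infty\le Ch^2\|\xi''\|_\infty$ for smooth $\xi$. Using this twice, we get $\|f_1-L_h*f_1\|_\infty\le Ch^4w^{-5}$. With $c_k=\int f_1(f_1+2f_2)$, it follows that
$$m(h)=\int(L_h*f_1)(f_1+2f_2)+\int(L_h*f_2)f_2=c_k+O\big(h^4w^{-5}+w^{2\beta\theta}/h\big).$$

Take $\nu=w^{-\gamma}$ with $5/4<\gamma<2\beta\theta$, and fix $\lambda>0$. Uniformly in $h\le2\lambda/\nu$, as $k\to\infty$,
$$\nu h\,\big(M_\nu(h)+c_k\big)=R+O\big(\lambda^5w^{4\gamma-5}+w^{2\beta\theta-\gamma}\big)=R+o(1).$$
For large $k$, therefore, $M_\nu(2\lambda/\nu)<M_\nu(h)$ for all $h\le\lambda/\nu$, so that $\nu h_\nu>\lambda$. Thus $\lambda_+=\infty$, and Theorem 1 applies. □

## 6. Some properties of monotone densities

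Let $f$ be monotone on $[0,\infty)$. The logarithmic factors of Section 3 are too costly here, so we compute $m$ directly. For almost all $x>0$ we have $f(x)=\mu((x,\infty))$, where $\mu$ is a measure on $(0,\infty)$. Then $F(x)=\int\min(s,x)\,\mu(ds)$, and $F$ is concave. In integrals against $\mu\times\mu$, we call the larger variable $s$ and the smaller one $t$.

The density of $D$ is even and equals $g(x)=\int_0^\infty f(y)f(x+y)\,dy$ for $x>0$. Inserting the representation of $f$ and symmetrizing, we obtain
$$g(x)=\int_x^\infty\gamma,\qquad \gamma=\iint\gamma_{st}\,d\mu\,d\mu,\qquad \gamma_{st}=\tfrac12\big(I_{[0,t]}+I_{[s-t,s]}\big).$$
Let $u_y$ be the uniform density on $[-y,y]$. For $0<y\le z$, define
$$G(y)=\int u_yg=\int_0^\infty\gamma(x)\min(1,x/y)\,dx,\qquad e(y,z)=\int(u_z-u_z*u_y)g .$$
A direct integration gives $\int_0^x(u_z-u_z*u_y)=(y-|x-z|)_+^2/(8yz)$. Hence
$$e(y,z)=\frac14\int_0^\infty\gamma w,\qquad w(x)=\frac{(y-|x-z|)_+^2}{yz}.$$
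Let $W\le W'$ be the ordered values of two independent copies of $Z$. Since $K_h=Eu_{hZ}$,
$$m(h)=E\big[G(hW)+e(hW,hW')\big].\tag{12}$$

**Lemma 6.** *Let $\theta=2^{-14}$ and $0<y\le z$. Then*

(a) $G(y/2)-G(y)\ge F^2(y)/(12y)$ *and* $G(y)-G(2y)\le F^2(y)/y$;

(b) $0\le e(y,z)\le F^2(y)/(4y)$;

(c) $G(\theta y/2)-G(y)-e(y,z)\ge F^2(y)/(120y)$.

**Proof.** We have $-y^2G'(y)=\int_0^yx\gamma(x)\,dx$. The integral $\int_0^yx\gamma_{st}(x)\,dx$ is always at most $\min(s,y)\min(t,y)$. It equals $st/2$ if $s\le y$, and it is at least $y^2/4$ if $t>y$. Write $F(y)=F_1+F_2$, with $F_1=\int_{(0,y]}s\,\mu(ds)$ and $F_2=y\mu((y,\infty))$. Then
$$\frac{F^2(y)}6\le\frac{F_1^2}2+\frac{F_2^2}4\le-y^2G'(y)\le F^2(y).$$
Part (a) follows by integration, since $F(x)/x$ is nonincreasing.

Next, $0\le w(x)\le\min(1,x/y)$ and $\int w\le2y/3$. So $e_{st}=\frac14\int\gamma_{st}w$ satisfies
$$e_{st}\le\frac14\min(t,2y/3),\qquad e_{st}\le\frac{\min(s,y)\min(t,y)}{4y}.\tag{13}$$
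The second bound gives (b).

For (c), rescale so that $y=1$. Put $k(x)=\min(1,x/\theta)-\min(1,x)\ge0$, so that $G(\theta)-G(1)=\int\gamma k$. If $t\ge12\theta$ and $\tau=\min(t,2/3)$, then
$$\int\gamma_{st}k\ge\frac12\int_0^\tau k=\frac12\Big(\tau-\frac\theta2-\frac{\tau^2}2\Big)\ge\frac{5\tau}{16}\ge\frac54e_{st},$$
by the first bound in (13). By the second bound, the pairs with $t<12\theta$ contribute at most $\frac12F(1)F(12\theta)\le6F(1)F(\theta)$ to $e(1,z)$. Thus
$$e(1,z)\le\tfrac45\big(G(\theta)-G(1)\big)+6F(1)F(\theta).$$
Now apply (a) at $\theta$ and at 1, noting that $G(\theta)\ge G(1/2)$:
$$G(\theta/2)-G(1)-e(1,z)\ge\frac{F^2(\theta)}{12\theta}+\frac{F^2(1)}{60}-6F(1)F(\theta).$$
Since $6F(1)F(\theta)\le F^2(1)/120+1080F^2(\theta)$ and $1/(12\theta)>1080$, part (c) follows. □

**Lemma 7.** *For all $\nu>1$, $F(h_\nu)\le C/\sqrt\nu$. If $\int|x|^{1/2}K<\infty$, then also $F(h_\nu)\ge c/\sqrt\nu$.*

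**Proof.** Put $\Phi(h)=E[F^2(hW)/(hW)]$. By (12) and Lemma 6,
$$m(\theta h/2)-m(h)\ge\frac{\Phi(h)}{120},\qquad m(h)-m(2h)\le\frac54\Phi(h).$$
At $h=h_\nu$, optimality shows that the first difference is at most $2R/(\theta\nu h_\nu)$ and the second is at least $R/(2\nu h_\nu)$. Thus $c\le\nu h_\nu\Phi(h_\nu)\le C$. By concavity of $F$,
$$E\min(W,1/W)\le\frac{h\Phi(h)}{F^2(h)}\le E\max(W,1/W).$$
The left side is positive, which gives the upper bound on $F(h_\nu)$. For the lower bound, note that $E(1/W)\le2E(1/Z)<\infty$ and $EW\le(E\sqrt Z)^2$. The last quantity is finite when $\int|x|^{1/2}K<\infty$. □

**Proof of Theorem 3.** Part (iii) follows from Lemma 7, Theorem 4, the Borel–Cantelli lemma and the concavity of $F$.

For (ii), suppose that $F(x)/\sqrt x\to\infty$. By Lemma 7, $\nu h_\nu\le Ch_\nu/F^2(h_\nu)\to0$. So $\lambda_+=0$ and $J_n\to2$ almost surely.

Conversely, assume $\int|x|^{1/2}K<\infty$, and suppose that $F^2(x_k)\le Bx_k$ for some $B<\infty$ and some $x_k\downarrow0$. Put $\nu_k=c^2/F^2(x_k)$, with $c$ from Lemma 7. Then $F(h_{\nu_k})\ge F(x_k)$. As $F$ is strictly increasing near 0, we have $h_{\nu_k}\ge x_k$ for large $k$, and so $\nu_kh_{\nu_k}\ge c^2/B$. Thus $\lambda_+>0$, and $\liminf EJ_n<2$ by Theorem 1.

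For (i), it suffices by Theorems 1 and 4 to show that $\nu h_\nu\to R/\ell^2$. Since $F(x)\ge xf(x)$, the case $\ell=\infty$ has just been treated. Let $\ell<\infty$. Then $f(x)\le B/\sqrt x$ for some $B$ and all $x>0$. For $t>1$,
$$g(x)-g(tx)=\int_0^\infty xf(xv)\big[f(x(1+v))-f(x(t+v))\big]\,dv .$$
The integrand is nonnegative and at most $B^2/\sqrt v$. By monotonicity of $f$, the range $v>T$ contributes at most $(t-1)xf^2(Tx)\le B^2(t-1)/T$. Hence $g(x)-g(tx)$ is bounded in $x$, and as $x\downarrow0$ it tends to
$$\ell^2\int_0^\infty v^{-1/2}\big[(1+v)^{-1/2}-(t+v)^{-1/2}\big]dv=\ell^2\log t .$$
Since $\int L=1$, dominated convergence gives
$$m(h)-m(th)=\int L(y)\big[g(hy)-g(thy)\big]dy\to\ell^2\log t\quad\text{as }h\downarrow0.$$
Comparing $M_\nu(h_\nu)$ with $M_\nu(h_\nu/t)$ and with $M_\nu(th_\nu)$, we find
$$\frac{\ell^2\log t}{t-1}\le\liminf_{\nu\to\infty}\frac R{\nu h_\nu}\le\limsup_{\nu\to\infty}\frac R{\nu h_\nu}\le\frac{\ell^2\,t\log t}{t-1}.$$
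Letting $t\downarrow1$ completes the proof. □

## References

Bowman, A.W. (1984), An alternative method of cross-validation for the smoothing of density estimates, *Biometrika* **71**, 353–360.

Burkholder, D.L. (1973), Distribution function inequalities for martingales, *Ann. Probab.* **1**, 19–42.

Dalelane, C. (2005), Exact oracle inequality for a sharp adaptive kernel density estimator, arXiv:math/0504382.

Devroye, L. (1983), The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.* **11**, 896–904.

Devroye, L. (1989), On the non-consistency of the $L_2$-cross-validated kernel density estimate, *Statist. Probab. Lett.* **8**, 425–433.

Devroye, L. (1991), Exponential inequalities in nonparametric estimation, in: G. Roussas, ed., *Nonparametric Functional Estimation and Related Topics* (Kluwer, Dordrecht) pp. 31–44.

Dharmadhikari, S. and K. Joag-Dev (1988), *Unimodality, Convexity, and Applications* (Academic Press, Boston, MA).

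Esseen, C.G. (1966), On the Kolmogorov–Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete* **5**, 210–216.

Hall, P. (1983), Large sample optimality of least squares cross-validation in density estimation, *Ann. Statist.* **11**, 1156–1174.

McDiarmid, C. (1989), On the method of bounded differences, in: J. Siemons, ed., *Surveys in Combinatorics* (Cambridge Univ. Press, Cambridge) pp. 148–188.

Nolan, D. and D. Pollard (1987), U-processes: rates of convergence, *Ann. Statist.* **15**, 780–799.

Rudemo, M. (1982), Empirical choice of histograms and kernel density estimators, *Scand. J. Statist.* **9**, 65–78.

Silverman, B.W. (1986), *Density Estimation for Statistics and Data Analysis* (Chapman and Hall, London).

Stone, C.J. (1984), An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.* **12**, 1285–1297.

van Es, B. (1992), Asymptotics for least squares cross-validation bandwidths in nonsmooth cases, *Ann. Statist.* **20**, 1647–1657.

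Żychaluk, K. and P.N. Patil (2008), A cross-validation method for data with ties in kernel density estimation, *Ann. Inst. Statist. Math.* **60**, 21–44.
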